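# Inventory competition between a manufacturer and several retailers: Sharp guarantees of existence and uniqueness in the Nash game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manufacturer sells through her own channel and through $n$ retailers, and customers who meet a stockout may try another channel. Primary demands have a positive joint density. The manufacturer's primary demand is independent of the retailers' demands and has a distribution function $F$ with a continuous positive density. Let $\sigma$ bound the fraction of unserved customers who search, and let $\tau$ bound the ratio of each wholesale margin to the direct margin. For every such $F$ we determine exactly which pairs $(\sigma,\tau)$ guarantee a pure Nash equilibrium (for $n\ge2$) and which guarantee a unique one (for $n\ge4$), over all substitution networks, holding costs and retailer demands. If $F$ is log-concave, the two conditions are $\sigma\tau\le1$ and $\sigma\tau+\sigma^2\le1$. These results replace the existence and uniqueness claims of Hoseininia, Didehvar and Seyyed Esfahani (2009), which are shown to fail with two retailers.

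## 1. Introduction

A manufacturer with a direct channel does not lose every customer whom that channel fails to serve. Some of them buy from a retailer, and she earns the wholesale margin on those sales. Her stocking decision therefore depends both on the customers that the retailers send to her and on their ability to serve the customers she sends to them. The second effect is absent from ordinary competition among newsvendors.

Hoseininia et al. (2009) formulate this game for an arbitrary number of retailers. Their main results state that one inequality on the margins gives a pure Nash equilibrium and that a slightly stronger one makes it unique. We show that both statements are false with two retailers, even for independent demands. This raises the question of what does guarantee existence and uniqueness.

We answer the question when demands have a positive density and the manufacturer's primary demand is independent of the retailers' demands. The latter may depend on each other in any way. One index $K_F$ of the manufacturer's demand distribution governs both properties. With $\sigma$ and $\tau$ as in the abstract, existence is guaranteed if and only if $\sigma\tau K_F(0)\le1$, for $n\ge2$. Uniqueness is guaranteed if and only if $\sigma\tau K_F\big(\sigma^2/(1-\sigma^2)\big)\le1$, for $n\ge4$ and $\sigma<1$. Both conditions are sufficient for every $n$.

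For example, suppose that $F$ is log-concave and no wholesale price exceeds the direct price. Then the equilibrium is unique whenever at most a fraction $(\sqrt5-1)/2\approx0.618$ of unserved customers search. With three or more retailers this constant cannot be increased.

Section 2 reviews related work and Section 3 describes the model. Section 4 gives the results and Section 5 concludes. All proofs are in the appendices.

## 2. Literature review

Parlar (1988) proves existence and uniqueness of equilibrium for two newsvendors with substitutable products. Lippman and McCardle (1997) study competing newsvendors under rules that split industry demand. Mahajan and van Ryzin (2001) consider customers who choose dynamically. Netessine and Rudi (2003) treat any number of firms with fixed substitution rates. They obtain uniqueness by a contraction argument, which we adapt in Lemma 3, and they show that the centralized profit need not be concave. Bansal and Nagarajan (2022) derive first order conditions when customers search repeatedly. In these competitive models no firm earns a margin on a rival's sales.

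Boyaci (2005) analyzes the game between a manufacturer and one retailer and establishes a unique equilibrium. Geng and Mallik (2007) let the manufacturer ration the retailer's order. The closest work is Hoseininia et al. (2009), who extend Boyaci's model to $n$ retailers. We use their model and their first order conditions, and we discuss their Propositions 1 and 2 in Section 4. We do not treat their Stackelberg game.

Conditions on the shape of a demand distribution are also used for uniqueness in Cournot competition; see Leonardos and Melolidakis (2019). Bagnoli and Bergstrom (2005) survey log-concave distribution functions. These include the truncated normal, gamma, Weibull and lognormal families. We know of no earlier necessary and sufficient conditions for the game with several retailers.

## 3. Modeling assumptions and notations

Channel $0$ belongs to the manufacturer and channels $1,\dots,n$ to the retailers. The unit production cost is $c$. Channel $j$ has selling price $p_j$ and holding cost $h_j>0$, and retailer $i$ pays the wholesale price $w_i$, where $c<w_i<p_i$ and $c<p_0$. Put
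$$u=p_0-c,\qquad v_i=w_i-c,\qquad h=h_0,\qquad \beta_i=\frac{p_i-w_i}{p_i-w_i+h_i}.$$
Any $\beta_i\in(0,1)$ can be obtained by choosing $h_i$. Sums over $i,k,l$ run over the retailers unless stated otherwise.

Channel $j$ chooses a base stock level $S_j\ge0$ and has primary demand $X_j\ge0$. A fraction $\alpha_{jk}\ge0$ of its unmet primary demand moves to channel $k$, where $\alpha_{jj}=0$ and $\sum_{k=0}^n\alpha_{jk}\le1$. Its total demand is
$$D_j=X_j+\sum_{k=0}^n\alpha_{kj}(X_k-S_k)^+ .\tag{1}$$
The expected profits per period are
$$\Pi_0=uS_0-(u+h)E(S_0-D_0)^++\sum_i v_iE\min(S_i,D_i),\tag{2}$$
$$\Pi_i=(p_i-w_i)S_i-(p_i-w_i+h_i)E(S_i-D_i)^+ .\tag{3}$$

Let $F$ be the distribution function of $X_0$ and let $\bar F=1-F$. The following assumptions hold unless we say otherwise.

*Assumption A1.* The vector $(X_0,\dots,X_n)$ has a density that is positive on $(0,\infty)^{n+1}$. The density $f$ of $X_0$ is continuous and positive on $(0,\infty)$. We set $f=0$ elsewhere.

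*Assumption A2.* $X_0$ is independent of $(X_1,\dots,X_n)$.

Hoseininia et al. (2009) state their model for a general joint distribution, but their proofs use independence. Proposition 2 below shows that A2 cannot simply be dropped.

Under A1 the distribution function of $D_i$ is continuous and strictly increasing on $[0,\infty)$. The only best response of retailer $i$ is therefore the solution of
$$P(D_i\le S_i)=\beta_i .\tag{4}$$

Let $O=\{i:\alpha_{0i}>0\}$ and $b_i=\alpha_{0i}v_i$, and define
$$Y=\sum_k\alpha_{k0}(X_k-S_k)^+,\quad W_i=X_i+\sum_k\alpha_{ki}(X_k-S_k)^+,\quad T_i=\frac{(S_i-W_i)^+}{\alpha_{0i}}\ \ (i\in O).$$
The right derivative of $\Pi_0$ with respect to $S_0$ is
$$G_0=u-(u+h)P(X_0+Y\le S_0)-\sum_{i\in O}b_iP(S_0<X_0\le S_0+T_i).\tag{5}$$
Under A2 this equals $N-(u+h)H$, where
$$N=u-\sum_{i\in O}b_iE\big[F(S_0+T_i)-F(S_0)\big],\qquad H=EF(S_0-Y).\tag{6}$$
A profile is *stationary* if $S_0>0$, $G_0=0$ and (4) holds for every retailer.

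For $0<\sigma\le1$ and $\tau>0$, let $\mathcal G_n(F,\sigma,\tau)$ be the class of all games with $n$ retailers that satisfy A1 and A2 with the given $F$, and in which
$$\sum_{k=0}^n\alpha_{jk}\le\sigma\quad(j=0,\dots,n),\qquad v_i\le\tau u\quad(i=1,\dots,n).$$

## 4. Analysis

### 4.1. Existence of the Nash equilibrium

For $\lambda\ge0$ define the possibly infinite index
$$K_F(\lambda)=\sup_{0<t_1\le t_2\le t_3}\left\{\bar F(t_2)+\frac{F(t_1)}{f(t_1)}\big[f(t_2)+\lambda f(t_3)\big]\right\}.\tag{7}$$

**Lemma 1.** We have $K_F(\lambda)\ge1+\lambda$, with equality if $F$ is log-concave. Moreover, $K_F(0)=1$ only if $F$ is log-concave.

The index is large when the density has a deep trough followed by a second peak.

**Lemma 2.** Suppose that the following condition is met.

*Condition E.* $\sum_i\alpha_{0i}\beta_iv_i<u$.

Then a stationary profile exists, and every pure equilibrium is stationary. Conversely, every stationary profile is an equilibrium in each of these cases:

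a. The game belongs to $\mathcal G_n(F,\sigma,\tau)$ and $\sigma\tau K_F(0)\le1$.

b. $F$ is log-concave.

Condition E compares the direct margin with the wholesale margin on a diverted customer, weighted by the retailers' service levels.

**Proposition 1.** Let $n\ge2$. Every game in $\mathcal G_n(F,\sigma,\tau)$ has a pure Nash equilibrium if and only if
$$\sigma\tau K_F(0)\le1 .$$
For every $n\ge1$ this inequality gives existence and implies that all equilibria are pure. When it fails, a game without a pure equilibrium can be chosen with mutually independent demands and with $\sum_ib_i=\sigma\tau u<u+h$.

Hoseininia et al. (2009) use the conditions
$$\text{C1: }\ \sum_ib_i<u+h,\qquad\qquad\text{C2: }\ \sum_ib_i<u .$$
Their Proposition 1 asserts existence under C1. Taking $\sigma\tau>1$ shows that, for $n\ge2$, there is no $F$ for which C1 guarantees existence. By Lemmas 1 and 2 and Proposition 1, C2 guarantees existence exactly when $F$ is log-concave.

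The gap in their argument is the bound $f(s)P(X_i\le S_i)\le f_{D_0}(s)$, which they use to prove concavity of $\Pi_0$. It can fail when a retailer other than $i$ sends customers to the manufacturer.

**Proposition 2.** Let $n\ge2$. For every $F$, $\sigma$ and $\tau$ there is a game without a pure equilibrium that meets all requirements of $\mathcal G_n(F,\sigma,\tau)$ except A2.

Thus small search rates and small wholesale margins cannot compensate for arbitrary dependence between direct and retail demand.

### 4.2. Uniqueness of the Nash equilibrium

Let $B=(\alpha_{ki})_{k,i=1}^n$ and let $a=(\alpha_{01},\dots,\alpha_{0n})$, a row vector. When the spectral radius of $B$ is below one, put
$$z=a(I-B^2)^{-1}=a+aB^2+aB^4+\cdots,\qquad \rho=\sum_iz_i\alpha_{i0}.$$

**Lemma 3.** Suppose that the spectral radius of $B$ is below one. For each $S_0=s\ge0$ the retailers' equations (4) have a unique solution $R(s)$. The function $R$ is continuous, and $R(s')\ge R(s)-(s'-s)z$ for $s'\ge s$. Also $\rho\le1$.

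The number $z_i$ is the total weight of the paths of odd length that lead from the manufacturer through retailers to retailer $i$. Only along such paths does more direct stock depress the stock of retailer $i$.

Write $N(s)$ and $H(s)$ for the values of (6) at $(s,R(s))$. Stationary profiles correspond to the positive solutions of
$$M(s):=N(s)/H(s)=u+h .$$
Let $\partial^+$ and $\partial_+$ denote the upper and lower right Dini derivatives.

**Lemma 4.** In the setting of Lemma 3, let $s>0$ and suppose that $f$ is bounded on $[s,\infty)$. At $S=(s,R(s))$ put $I_k=\mathbf 1\{X_k>S_k\}$ and $\zeta_i=z_i-\alpha_{0i}+\sum_k\alpha_{ki}z_kI_k\ge0$. Then
$$\partial_+H(s)\ge E\Big[f(s-Y)\Big(1-\sum_kz_k\alpha_{k0}I_k\Big)\Big],\tag{8}$$
$$\partial^+N(s)\le\sum_{i\in O}v_iE\Big[\mathbf 1\{W_i<S_i\}\big(\alpha_{0i}f(s)+\zeta_if(s+T_i)\big)\Big].\tag{9}$$

**Proposition 3.** Let $n\ge4$, $\sigma<1$ and $\lambda=\sigma^2/(1-\sigma^2)$. Every game in $\mathcal G_n(F,\sigma,\tau)$ has exactly one pure Nash equilibrium if and only if
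$$\sigma\tau K_F(\lambda)\le1 .$$
The inequality is sufficient for every $n\ge1$. If $n\ge4$ and $\sigma\tau K_F(0)\le1<\sigma\tau K_F(\lambda)$, some game in the class has mutually independent demands and at least three pure equilibria.

**Corollary 1.** Let $F$ be log-concave and $n\ge3$.

a. If $\sigma\tau\le1-\sigma^2$, every game in $\mathcal G_n(F,\sigma,\tau)$ has exactly one equilibrium, and it is pure.

b. If $1-\sigma^2<\sigma\tau\le1$, every game in the class has a pure equilibrium, and some have at least three.

c. If $\sigma\tau>1$, some game in the class has no pure equilibrium.

The case $\tau=1$ means that $w_i\le p_0$ for all $i$. For log-concave $F$ and $n\ge3$, existence is then automatic, and uniqueness is guaranteed exactly when $\sigma\le(\sqrt5-1)/2$.

### 4.3. Uniqueness for a given substitution network

When the rates and service levels are known, a finer test is available. Put $\eta_i=1-\beta_i$ if the retailers' demands are mutually independent, and $\eta_i=1$ otherwise.

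*Condition U.* $\displaystyle\sum_iz_i\Big[\beta_iv_i+(1-\beta_i)\sum_l\alpha_{il}v_l+\eta_i\alpha_{i0}u\Big]<u$.

**Proposition 4.** Let $F$ be log-concave.

a. If the spectral radius of $B$ is below one and Condition U holds, the game has exactly one pure equilibrium.

b. Let $B=0$ and let demands be mutually independent, so that Condition U reads
$$\sum_i\alpha_{0i}\big[\beta_iv_i+(1-\beta_i)\alpha_{i0}u\big]<u .\tag{10}$$
Fix any rates, prices and service levels that satisfy Condition E and make the left side of (10) greater than $u$. Then for some $h>0$ and some independent retailer demands satisfying A1, the game has at least three pure equilibria.

Part (a) requires neither C1 nor C2. Part (b) disproves Proposition 2 of Hoseininia et al. (2009), which asserts uniqueness under C2. Take $n=2$, $B=0$ and
$$\alpha_{01}=\alpha_{02}=\tfrac12,\quad\alpha_{10}=0,\quad\alpha_{20}=1,\quad u=1,\quad v=(1.8,\,0.1),\quad\beta=(0.9,\,0.1).$$
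Then $\sum_ib_i=0.95$, so C2 and E hold, while the left side of (10) is $1.265$. Their proof tests a quadratic form only on positive vectors, which does not establish negative definiteness.

That paper writes the restriction on the rates as a bound of one on their column sums. This example and the examples for Proposition 1 satisfy that version too.

## 5. Conclusion and future work

Under A1 and A2 we have found the exact bounds on search rates and wholesale margins that guarantee existence (for $n\ge2$) and uniqueness (for $n\ge4$) of a pure equilibrium. The bounds depend on demand only through the manufacturer's own distribution. When that distribution is log-concave, they reduce to $\sigma\tau\le1$ and $\sigma\tau+\sigma^2\le1$, and the second is already exact for $n=3$.

These are guarantees for a class of games, and an individual game outside the bounds may still have a unique equilibrium. We have shown Condition U to be sharp for fixed parameters only when $B=0$, demands are independent and Condition E holds. An exact test for every fixed network remains open. It would also be useful to identify forms of dependence that can replace A2, and to obtain similar thresholds for the Stackelberg game.

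## Appendices

### Appendix A: Existence

**Proof of Lemma 1.** At $t_1=t_2=t_3=t$ the expression in (7) equals $1+\lambda F(t)$, which tends to $1+\lambda$. If $F$ is log-concave, then $F/f$ is nondecreasing, so the expression is at most $\bar F(t_2)+F(t_2)+\lambda F(t_3)\le1+\lambda$. Finally, $K_F(0)\le1$ says that $F(t_1)/f(t_1)\le F(t_2)/f(t_2)$ whenever $t_1\le t_2$, which is log-concavity. ∎

**Proof of Lemma 2.** Put $G_i=\beta_i-P(D_i\le S_i)$. The functions $G_0,\dots,G_n$ are continuous. Since $D_j\le\sum_{k=0}^nX_k$, there is $C$ such that $G_j<0$ whenever $S_j\ge C$. Also $G_i>0$ when $S_i=0$.

For $i\in O$, equation (4) can be written
$$E\big[\mathbf 1\{W_i<S_i\}F(S_0+T_i)\big]=\beta_i .\tag{11}$$
Hence, whenever the retailers respond optimally,
$$0<u-\sum_ib_i\beta_i\le N\le u .\tag{12}$$
If in addition $S_0=0$, then $H=0$ and $G_0>0$. So every pure equilibrium is stationary. The same signs show that every fixed point of the map sending $S$ to the projection of $S+G(S)$ on $[0,C]^{n+1}$ is stationary. Brouwer's theorem provides a fixed point.

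Now fix the retailers' levels and let the manufacturer's level be $t>0$.

(a) Put $\theta=\sigma\tau$ and $\omega(t)=1-\theta\bar F(t)$. Lemma 1 gives $\theta\le1$, so $\omega$ is positive and strictly increasing. The hypothesis gives
$$\frac{\omega'(t)}{\omega(t)}\le\frac{f(t-y)}{F(t-y)}\qquad(0\le y<t).$$
Thus $F(t-y)/\omega(t)$ is nondecreasing in $t$ for every $y\ge0$, and so is $H/\omega$. On the other hand,
$$N-u\,\omega(t)=\Big(\theta u-\sum_ib_i\Big)\bar F(t)+\sum_{i\in O}b_iE\bar F(t+T_i)$$
is positive and nonincreasing, because $\sum_ib_i\le\theta u$. Hence $G_0/\omega$ is strictly decreasing. The manufacturer has only one best response, and any positive zero of $G_0$ is that response.

(b) Start from a stationary profile with $S_0=s$, and put $P_i(t)=E[\mathbf 1\{W_i<S_i\}F(t+T_i)]$. This function is nondecreasing, and $P_i(s)=\beta_i$ by (11). We have
$$\frac{G_0}{F(t)}=\sum_{i\in O}b_i\frac{\beta_i-P_i(t)}{F(t)}+\left[\frac{u-\sum_ib_i\beta_i}{F(t)}+\sum_{i\in O}b_iP(W_i<S_i)-(u+h)E\frac{F(t-Y)}{F(t)}\right].$$
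By log-concavity and Condition E the bracket is decreasing, and it vanishes at $t=s$. Both terms are therefore nonnegative for $t<s$ and nonpositive for $t>s$. So $s$ is a best response. ∎

Our examples are first built as *auxiliary games*. In these, $X_0$ has distribution $F$, but the retailers' demands may have atoms. The best responses of retailer $i$ are then the solutions of $P(D_i<S_i)\le\beta_i\le P(D_i\le S_i)$. Formula (5) remains valid, and so does (6) under A2. Unused retailers are given zero demand and no substitution links.

For $0<\delta<1$, the *smoothed game* replaces each retailer demand by $\xi_iX_i+\delta V_i$. Here $\xi_i$ is Bernoulli with mean $1-\delta$ and $V_i$ is standard exponential, and these variables are independent of each other and of $X$. The smoothed game satisfies A1. Smoothing preserves A2 and mutual independence.

For all $\delta$, total demands are bounded by $\sum_{k=0}^nX_k+\sum_iV_i$, so all best responses lie in one interval $[0,C]$. On $[0,C]^{n+1}$ realized profits are bounded and Lipschitz in demand. Hence the smoothed payoffs converge uniformly to the continuous auxiliary payoffs as $\delta\to0$.

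**Lemma 5.** If an auxiliary game has no pure equilibrium, neither has the smoothed game for small $\delta$.

**Proof.** Otherwise there is a convergent sequence of equilibria with $\delta\to0$. By uniform convergence, its limit is an equilibrium of the auxiliary game. ∎

**Proof of Propositions 1 and 2.** Put $\theta=\sigma\tau$. If $\theta K_F(0)\le1$, then $\sum_ib_i\le u$, so Condition E holds and Lemma 2 gives a pure equilibrium. Against mixed strategies, $D_i$ still has a continuous and strictly increasing distribution function. Retailers therefore never mix in equilibrium. By the proof of Lemma 2(a), the manufacturer does not mix either.

We now construct the games without a pure equilibrium. Given $q\in(0,1)$, $\kappa\ge0$ and $\mu>1$, put $\vartheta=q\theta$ and let $\hat F$ be the distribution function of $X_0+\kappa(X_0-1)^+$. Define
$$g(t;y)=1-\vartheta\bar F(t)-\mu\hat F(t-y),\qquad\phi(t;y)=\int_0^tg(x;y)\,dx .$$
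Let $A(y)$ be the set of maximizers of $\phi(\cdot;y)$ on $[0,\infty)$. We have $g<0$ for large $t$, locally uniformly in $(y,\mu)$. The maxima used below are therefore attained and depend continuously on $(y,\mu)$. For Proposition 1 we always take $\kappa=0$.

*Step 1: a gap in the maximizers.* We choose the parameters so that, for some $y^*>0$ and $t_-<\bar s<t_+$,
$$t_-,\,t_+\in A(y^*),\qquad\bar s\notin A(y^*).\tag{13}$$

First let $\theta>1$. Choose $q$ with $\vartheta>1$, any $\mu>\theta$, and $\bar s>0$ with $\vartheta\bar F(\bar s)>1$. Then $\phi(t;y)<0$ on $(0,\bar s]$ for all $y$. At $y=0$ we have $g=1-\vartheta-(\mu-\vartheta)F<0$, while $\phi(y;y)\to\infty$ as $y\to\infty$. So $\max_{t\ge\bar s}\phi(t;y^*)=0$ for some $y^*>0$, and (13) holds with $t_-=0$.

Next let $\theta\le1$, and consider
$$\psi(t)=\frac{\hat F(t-y^*)}{1-\vartheta\bar F(t)} .$$
We first arrange that $\psi(t')>\psi(t'')$ for some $y^*<t'<t''$.

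- For Proposition 1, choose $q$ with $\vartheta K_F(0)>1$. There are then $t_1\le t_2$ with $\vartheta f(t_2)/(1-\vartheta\bar F(t_2))>f(t_1)/F(t_1)$. Since $\vartheta<1$, necessarily $t_1<t_2$. With $y^*=t_2-t_1$ we get $\psi'(t_2)<0$.
- For Proposition 2, we may lower $\tau$ so that $\theta\le1$. Take any $q$ and $y^*=1$. Since $\hat F(1)=F(1)$ and $\hat F(2)\to F(1)$ as $\kappa\to\infty$, we have $\psi(2)>\psi(3)$ for large $\kappa$.

Note that $g(\cdot;y^*)=(1-\vartheta\bar F)(1-\mu\psi)$. The function $\psi$ is continuous, vanishes on $[0,y^*]$, lies in $(0,1)$ beyond $y^*$, and tends to $1$.

Suppose $t'$ were a maximizer for some $\mu'$ and $t''$ for some $\mu''$. The first order conditions give $\mu'=1/\psi(t')<1/\psi(t'')=\mu''$. But optimality gives
$$\mu''\int_{t'}^{t''}\hat F(t-y^*)\,dt\le\int_{t'}^{t''}\big(1-\vartheta\bar F(t)\big)\,dt\le\mu'\int_{t'}^{t''}\hat F(t-y^*)\,dt ,$$
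a contradiction. So one of $t',t''$ is a maximizer for no $\mu>1$. Call it $\bar s$.

The difference $\max_{t\ge\bar s}\phi(t;y^*)-\max_{t\le\bar s}\phi(t;y^*)$ is positive for $\mu$ near $1$, since then $g>0$ on $[0,\bar s+1]$. It is negative for large $\mu$, since then $g<0$ on $[(y^*+\bar s)/2,\infty)$. It therefore vanishes at some $\mu>1$, which gives (13).

*Step 2: no fixed point.* Let $\gamma>0$ and $y(s)=y^*+\gamma(\bar s-s)$. We claim that no $s\ge0$ with $y(s)>0$ belongs to $A(y(s))$.

Every positive element of $A(y)$ exceeds $y$, because $g(\cdot;y)$ is strictly increasing on $[0,y]$. Also, if $y<y'$, $x<x'$ and $x'>y$, then
$$\phi(x';y')-\phi(x;y')>\phi(x';y)-\phi(x;y).\tag{14}$$
Suppose that $s\in A(y(s))$. By (13), $s\ne\bar s$. If $s<\bar s$, then (14) gives
$$\phi(t_+;y(s))-\phi(s;y(s))>\phi(t_+;y^*)-\phi(s;y^*)\ge0,$$
a contradiction. If $s>\bar s$, then (14) gives
$$\phi(s;y^*)-\phi(t_-;y^*)>\phi(s;y(s))-\phi(t_-;y(s))\ge0,$$
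which contradicts $t_-\in A(y^*)$.

*Step 3: the game.* Choose $C$ with $\mu\hat F(C-y^*-1)>1$. Choose $\nu\in(0,\sigma]$ so small that $\gamma=\sigma^2\nu$ satisfies $\gamma\bar s\le1$ and $\gamma C<y^*$. Put $h=(\mu-1)u$ and $v_i=\tau u$. The only nonzero rates are $\alpha_{01}=\alpha_{20}=\sigma$ and $\alpha_{12}=\nu$.

Let $L>C$ and $\varepsilon\in(0,1)$. Let $X_1$ equal $0$ with probability $q$ and $\sigma L$ otherwise. Let
$$X_2=\chi\,\frac{y(0)+\kappa(X_0-1)^+}{\sigma},$$
where $\chi$ is Bernoulli with mean $1-\varepsilon$ and $X_0,X_1,\chi$ are independent. Take $\beta_1=qF(L)$ and $\beta_2\in(q\varepsilon,\varepsilon)$.

Consider an equilibrium with $S_0=s$. Since $Y\le y^*+1+\kappa(X_0-1)^+$, formula (5) gives $s\le C$. The only best response of retailer 1 is $S_1=\sigma(L-s)$. Hence $D_2=X_2+\nu\sigma s\,\mathbf 1\{X_1>0\}$, and the choice of $\beta_2$ forces $S_2=\nu\sigma s$. It follows that $Y=\chi\,[y(s)+\kappa(X_0-1)^+]$.

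By (5), the manufacturer's marginal profit at level $t$ against these stocks, divided by $u$, is
$$1-\mu\big[(1-\varepsilon)\hat F(t-y(s))+\varepsilon F(t)\big]-\vartheta\big[F(t+L-s)-F(t)\big].$$
As $\varepsilon\to0$ and $L\to\infty$, this tends to $g(t;y(s))$ uniformly in $t\ge0$ and $s\in[0,C]$. If all these games had pure equilibria, a limit point of their levels $s$ would satisfy $s\in A(y(s))$ with $y(s)>0$. Step 2 excludes this.

So one of the games has no pure equilibrium, and Lemma 5 gives a game satisfying A1 with the same property. Its demands are mutually independent when $\kappa=0$. In all cases $\mu>\theta$, so $\sum_ib_i=\theta u<u+h$. ∎

### Appendix B: Uniqueness

**Proof of Lemma 3.** Let $\Phi_i(S)$ be the best response of retailer $i$. By (1), for every realization of demand, $D_i(S)\le D_i(S')+\sum_{k=0}^n\alpha_{ki}(S_k'-S_k)^+$. Taking quantiles gives
$$\Phi_i(S)-\Phi_i(S')\le\sum_{k=0}^n\alpha_{ki}(S_k'-S_k)^+ .\tag{15}$$
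For fixed $S_0$, regard $\Phi$ as a map of the retailers' levels. Then $|\Phi(S)-\Phi(S')|\le|S-S'|B$ coordinatewise. Some iterate of $\Phi$ is therefore a contraction, so $R(s)$ exists and is unique.

Let $s'\ge s$, $x=(R(s)-R(s'))^+$ and $y=(R(s')-R(s))^+$. By (15), $x\le(s'-s)a+yB$ and $y\le xB$. Thus $x\le(s'-s)a+xB^2$. Iterating gives $x\le(s'-s)z$, and then $y\le(s'-s)zB$. This proves the bound and continuity.

Finally, the column $(\alpha_{i0})_i$ is at most $(I-B)\mathbf 1$, and $0\le z\le a(I-B)^{-1}$. Hence $\rho\le a\mathbf 1\le1$. ∎

**Proof of Lemma 4.** By (6), $H$ is nondecreasing and $N$ is nonincreasing in each retailer's level. By Lemma 3 it suffices to differentiate along the ray $(s+\varepsilon,\,R(s)-\varepsilon z)$ at $\varepsilon=0$. The events $X_k=S_k$ and $W_i=S_i$ have probability zero.

Along the ray, $S_0-Y$ is nondecreasing because $\rho\le1$. Its initial slope is $1-\sum_kz_k\alpha_{k0}I_k$. The difference quotients of $F(S_0-Y)$ are thus nonnegative, and Fatou's lemma gives (8).

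If $W_i>S_i$, then $T_i$ stays zero along the ray. If $W_i<S_i$, then $S_0+T_i$ has initial slope $-\zeta_i/\alpha_{0i}$. Since $F$ is Lipschitz on $[s,\infty)$, dominated convergence gives (9). ∎

Under Condition E, the functions $N(s)$ and $H(s)$ are continuous and positive for $s>0$, by (12) and A1. If
$$\frac{\partial^+N(s)}{N(s)}<\frac{\partial_+H(s)}{H(s)}\qquad\text{for all }s>0,\tag{16}$$
then the continuous function $\log M$ has a negative upper right derivative everywhere. It is therefore strictly decreasing, and there is at most one stationary profile. The next lemma is used in the opposite direction.

**Lemma 6.** Consider an auxiliary game that satisfies A2 and Condition E, with the spectral radius of $B$ below one. Let $S^1,S^2$ be profiles with $0<S_0^1<S_0^2$ in which each retailer's level is its only best response. Suppose that
$$u<N(S^1)/H(S^1)<N(S^2)/H(S^2)<\infty .$$
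Then for some $h>0$ and all small $\delta$, the smoothed game has at least three stationary profiles.

**Proof.** Neither $N$, $H$ nor the retailers' responses involve $h$. Choose $u+h$ strictly between the two ratios. Use a superscript $\delta$ for the smoothed game, and write $S^j=(s_j,x^j)$.

Uniform convergence of payoffs and uniqueness of the best responses give $\Phi^\delta(S^j)\to x^j$. By (15),
$$|R^\delta(s_j)-x^j|\le|\Phi^\delta(S^j)-x^j|\,(I-B)^{-1}\to0 .$$
The integrands in (6) are bounded and continuous. Hence $M^\delta(s_1)<u+h<M^\delta(s_2)$ for small $\delta$.

As $s\to0$, we have $M^\delta(s)\to\infty$ by (12) and $H^\delta(s)\le F(s)$. As $s\to\infty$, we have $H^\delta(s)\to1$, so $\limsup M^\delta(s)\le u$. The intermediate value theorem gives three solutions of $M^\delta(s)=u+h$. ∎

**Proof of Proposition 3.** Put $\theta=\sigma\tau$. The spectral radius of $B$ is at most $\sigma<1$, and $1+\lambda=1/(1-\sigma^2)$.

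*Sufficiency.* Since $K_F(0)\le K_F(\lambda)$, Proposition 1 gives existence, and Condition E holds. It remains to prove (16).

Let $Z=\sum_iz_i$. From $z=a+zB^2$ we get $Z\le\sigma+\sigma zB\mathbf 1\le\sigma+\sigma(\sigma Z-\rho)$. Equivalently,
$$Z\le\sigma(1+\lambda)(1-\rho).\tag{17}$$

Fix $s>0$ and put
$$m=\sup_{0<t\le s}\frac{F(t)}{f(t)},\qquad Q=m\sup_{t\ge s}f(t),\qquad e=\big(\bar F(s)+mf(s)-Q\big)^+ .$$
These are finite because $K_F(\lambda)$ is. Taking $t_2=s$ in (7) gives $\bar F(s)+mf(s)+\lambda Q\le K_F(\lambda)$. Taking $t_1\le s\le t_2=t_3$ gives $(1+\lambda)Q\le K_F(\lambda)$. Together these say that
$$(1+\lambda)Q+e\le K_F(\lambda).\tag{18}$$
Since $mf(s)\le Q$ and $0\le\rho\le1$, we also have
$$mf(s)+(1-\rho)\bar F(s)\le Q+(1-\rho)e .\tag{19}$$

By (8), $\partial_+H\ge(1-\rho)H/m$. It therefore suffices to show that $m\,\partial^+N<(1-\rho)N$. This is clear if $Z=0$, because then $N\equiv u$ and $\rho=0$.

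Suppose $Z>0$, and let $\pi_i=EI_i$, which is positive by A1. Since $\mathbf 1\{W_i<S_i\}\le1-I_i$, formula (6) gives
$$u-N\le\tau u\,\bar F(s)\sum_i\alpha_{0i}(1-\pi_i).$$
Combining this with (9), and then using (19), (17) and (18), we obtain
$$\begin{aligned}
m\,\partial^+N+(1-\rho)(u-N)
&\le\tau u\sum_i\Big\{(1-\pi_i)\Big[\alpha_{0i}\big(mf(s)+(1-\rho)\bar F(s)\big)+(z_i-\alpha_{0i})Q\Big]+\sigma\pi_iz_iQ\Big\}\\
&\le\tau u\sum_i\big\{(1-\pi_i+\sigma\pi_i)z_iQ+(1-\rho)\alpha_{0i}e\big\}\\
&<\tau u\big[ZQ+(1-\rho)\sigma e\big]\\
&\le(1-\rho)\,\theta u\big[(1+\lambda)Q+e\big]\ \le\ (1-\rho)u .
\end{aligned}$$
This is the required inequality.

*Necessity.* If $\theta K_F(0)>1$, Proposition 1 gives a game without a pure equilibrium. So suppose that $\theta K_F(0)\le1<\theta K_F(\lambda)$. Then $\theta\le1$, and there are $t_1\le t_2\le t_3$ with
$$\frac{\theta\,[f(t_2)+\lambda f(t_3)]}{1-\theta\bar F(t_2)}>\frac{f(t_1)}{F(t_1)} .\tag{20}$$
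By continuity we may assume $t_3>t_2$.

Let $\nu\in(0,\sigma)$, $d=\sigma-\nu$, $q\in(0,1)$ and $L>t_2$. Put $v_i=\tau u$. The only nonzero rates are
$$\alpha_{01}=d,\qquad\alpha_{03}=\nu,\qquad\alpha_{12}=\alpha_{23}=\alpha_{32}=\alpha_{40}=\sigma .$$
All demands are independent. For $i=1,2,3$, let $X_i$ equal $0$ with probability $q$ and $\ell_i$ otherwise, where
$$\ell_1=dL,\qquad\ell_3=\nu(t_3-t_2)+\lambda d\,t_2,\qquad\ell_2=\ell_3/\sigma .$$
Let $X_4$ equal $(t_2-t_1)/\sigma$ with probability $q$ and $0$ otherwise. Choose service levels with
$$\beta_1=qF(L),\qquad q-q(1-q)^2<\beta_2<q,$$
$$0<\beta_3-q^2F(t_3)<q(1-q)F(t_2),\qquad0<\beta_4<1-q .$$

For $S_0=s$ near $t_2$, consider the levels
$$S_1=\ell_1-d\,s,\qquad S_2=\sigma(1+\lambda)d\,s,\qquad S_3=\ell_3-\lambda d\,s,\qquad S_4=0 .$$
Since $\sigma^2(1+\lambda)=\lambda$, we have $\sigma(\ell_2-S_2)=S_3$. Thus $0<S_i<\ell_i$ for $i=1,2,3$. Each level is the retailer's only best response:

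- For retailer 1, $P(D_1\le x)=qF(s+x/d)$ on $[0,\ell_1)$. This is strictly increasing and equals $\beta_1$ at $x=S_1$.
- For retailer 2, $P(D_2<S_2)=q-q(1-q)^2$ and $P(D_2\le S_2)=q$.
- For retailer 3, $P(D_3<S_3)=q^2F(s+S_3/\nu)$ and $P(D_3=S_3)=q(1-q)F(s)$. At $s=t_2$ we have $s+S_3/\nu=t_3$. So $\beta_3$ lies strictly inside this jump for all $s$ near $t_2$.
- For retailer 4, $P(D_4=0)\ge1-q>\beta_4$.

Along these profiles,
$$H=qF(s-t_2+t_1)+(1-q)F(s),$$
$$N=u-\tau u\Big\{d\,q\,[F(L)-F(s)]+\nu q^2\,[F(s+S_3/\nu)-F(s)]\Big\},$$
and hence
$$N'(t_2)=\tau u\big\{(d\,q+\nu q^2)f(t_2)+q^2(\lambda d-\nu)f(t_3)\big\}.$$
As $q\to1$, $\nu\to0$ and $L\to\infty$, the ratios $N'/N$ and $H'/H$ at $t_2$ tend to the left and right sides of (20). Fix the parameters so that $(N/H)'>0$ at $t_2$. At that point we also have
$$N>u\big(1-\theta\bar F(t_2)\big)\ge uF(t_2)\ge uH .$$
Condition E holds because $\theta\le1$. Lemma 6, applied to two levels near $t_2$, gives a game in the class with independent demands and three stationary profiles. They are equilibria by Lemma 2(a). ∎

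**Proof of Corollary 1.** By Lemma 1, $K_F(0)=1$ and $K_F(\lambda)=1/(1-\sigma^2)$. The assertions follow from Propositions 1 and 3, with two additions in part (b). If $\sigma=1$, use the subclass with a slightly smaller $\sigma$. Also, since $\theta(1+\lambda)>1$, inequality (20) holds with $t_1=t_2$ large and $t_3$ close to $t_2$. Then $X_4=0$, so retailer 4 can be removed. ∎

**Proof of Proposition 4.** (a) Since $z\ge a$, Condition U implies Condition E. Lemma 2 gives existence, and it remains to prove (16). Put
$$\Lambda=\sum_iz_i\Big[\beta_iv_i+(1-\beta_i)\sum_l\alpha_{il}v_l\Big],\qquad\rho_\eta=\sum_iz_i\alpha_{i0}\eta_i .$$
Condition U says that $\Lambda/u<1-\rho_\eta$.

Fix $s>0$ and let $r=f(s)/F(s)$. Log-concavity gives $f(t)\ge rF(t)$ for $t\le s$ and $f(t)\le rF(t)$ for $t\ge s$. In particular, Lemma 4 applies. Since $X_k\le D_k$, we have $EI_k\le1-\beta_k$.

We claim that $E[F(s-Y)I_k]\le\eta_kH$. This is trivial when $\eta_k=1$. For independent demands, condition on the other demands. Then $F(s-Y)$ is nonincreasing and $I_k$ is nondecreasing in $X_k$, so Chebyshev's association inequality gives $E[F(s-Y)I_k]\le H\,EI_k$. The factor in parentheses in (8) is nonnegative, and therefore
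$$\partial_+H\ge r(1-\rho_\eta)H .$$

By (6) and (11),
$$\sum_{i\in O}b_iF(s)P(W_i<S_i)=\sum_ib_i\beta_i-(u-N),$$
$$E\big[\mathbf 1\{W_i<S_i\}\,\zeta_iF(s+T_i)\big]\le(z_i-\alpha_{0i})\beta_i+\sum_k\alpha_{ki}z_k(1-\beta_k).$$
Substituting in (9) gives
$$\partial^+N\le r\,[\Lambda-(u-N)]\le r\Lambda N/u ,$$
where the last step uses $\Lambda<u$ and $N\le u$. Condition U now yields (16).

(b) Choose $L$ so large that $q_i=\beta_i/F(L)<1$ for all $i$ and
$$\frac1u\sum_ib_i\beta_i+\sum_i\alpha_{0i}\alpha_{i0}(1-q_i)>1 .\tag{21}$$
For small $\varepsilon>0$, let the $X_i$ be independent, with $X_i=0$ with probability $q_i$ and $X_i=2\varepsilon\alpha_{0i}$ otherwise. For $s\in(L-2\varepsilon,L)$, the only best response of retailer $i$ is $S_i=\alpha_{0i}(L-s)$. With $\Xi=\sum_i\alpha_{0i}\alpha_{i0}\mathbf 1\{X_i>0\}$, we have
$$N=u-\sum_ib_iq_i\,[F(L)-F(s)],\qquad H=EF\big(s-(s-L+2\varepsilon)\Xi\big).$$
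Evaluate at $s=L-\varepsilon$ and let $\varepsilon\to0$. Then $N/H\to u/F(L)>u$, and
$$\Big(\log\frac NH\Big)'\to\frac{f(L)}{F(L)}\Big[\frac1u\sum_ib_i\beta_i+E\Xi-1\Big],$$
which is positive by (21). For small $\varepsilon$, Lemma 6 gives a smoothed game with three stationary profiles. They are equilibria by Lemma 2(b). ∎

## References

Bagnoli, M., Bergstrom, T. (2005). Log-concave probability and its applications. *Economic Theory* 26, 445–469.

Bansal, S., Nagarajan, M. (2022). A Monge sequence-based approach to characterize the competitive newsvendor problem. *Operations Research*, doi:10.1287/opre.2021.2189.

Boyaci, T. (2005). Competitive stocking and coordination in a multiple-channel distribution system. *IIE Transactions* 37, 407–427.

Geng, Q., Mallik, S. (2007). Inventory competition and allocation in a multi-channel distribution system. *European Journal of Operational Research* 182, 704–729.

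Hoseininia, M., Didehvar, F., Seyyed Esfahani, M. M. (2009). Inventory competition in a multi channel distribution system: The Nash and Stackelberg game. arXiv:0906.0151.

Leonardos, S., Melolidakis, C. (2019). On the equilibrium uniqueness in Cournot competition with demand uncertainty. arXiv:1906.03558.

Lippman, S. A., McCardle, K. F. (1997). The competitive newsboy. *Operations Research* 45, 54–65.

Mahajan, S., van Ryzin, G. (2001). Inventory competition under dynamic consumer choice. *Operations Research* 49, 646–657.

Netessine, S., Rudi, N. (2003). Centralized and competitive inventory models with demand substitution. *Operations Research* 51, 329–335.

Parlar, M. (1988). Game theoretic analysis of the substitutable product inventory problem with random demands. *Naval Research Logistics* 35, 397–409.
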